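# Sharp Scaling Laws for Deep Filtering in White Noise Under Exponential Forgetting

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines how large a neural network must be, and how many samples it needs, to reproduce the optimal nonlinear filter. The signal may be a switching diffusion of any dimension. It is observed in additive white noise, and the quantity to be estimated is bounded. We assume that the sensor signal has power at most $2c$, that its mean-square increments grow at most linearly in time, and that the optimal filter forgets at an exponential rate $\gamma$. Put $\beta=c/\gamma+2\sqrt{c/\gamma}$ if $\gamma\le c$, and $\beta=1+2c/\gamma$ otherwise. Up to logarithmic factors, we prove three bounds, none of which deteriorates with time. First, a sparse rectified linear network with $\varepsilon^{-\beta}$ weights has excess mean-square error $O(\varepsilon)$. Second, least squares training on $N$ independent observation–target pairs gives excess error $O(N^{-1/(1+\beta)})$ without a model of the dynamics or the sensor. Third, a stochastic approximation scheme with adaptive learning rates, run over an infinite dictionary, attains this rate without knowing $c$ or $\gamma$. Matching lower bounds show that the exponents are the best ones valid for every constant in the increment bound. The two training procedures are not claimed to run in polynomial time.**

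***Index Terms*—Deep learning, minimax rate, nonlinear filtering, stochastic approximation, switching diffusion.**

## I. Introduction

THIS article studies the distance between a deep filter and the optimal filter. For signals observed in white noise whose filter forgets exponentially fast, we find the exponents that govern the network size and the sample size. They depend only on the ratio of the signal power to the forgetting rate.

The optimal filter is the conditional mean of a hidden quantity given the past observations. It is described by the Kushner and Zakai equations, which are infinite dimensional. Spectral methods [19] and particle methods [11], [24] approximate their solutions when the model is known. The task becomes harder when the state has many components or is modulated by a hidden Markov chain [29].

### A. Deep Filtering

Wang, Yin, and Zhang [27] proposed to avoid the filtering equations. A window of recent observations is fed to a neural network, which is fitted to the hidden state by least squares. Qian, Yin, and Zhang [23] developed this deep filter for switching diffusions and added a second recursion for the learning rate (LR). They proved weak convergence of that recursion. Under a Lyapunov condition, they also bounded the distance of the weights from the minimizer of the loss.

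Those results concern a fixed network, and they leave open whether its best weights come close to the conditional mean. Both articles suggest that deep filtering eases the curse of dimensionality and can dispense with model calibration. Recent experiments on neural filters of this model-free kind are reported in [17].

Universal approximation of filters goes back to Lo [18]. Bishop and Bonilla [7] obtained approximations that are uniform in time, for filters with a stable finite-dimensional recursion and without a bound on the network size. Transformers are treated in [16] for conditionally Gaussian signals, and in [1] for finite-window prediction under filter stability. General learning theory does not supply a rate. The input is a path, and Lipschitz functionals of infinite-dimensional inputs cannot be learned at any algebraic rate [8]. We know of no earlier matching upper and lower bounds for learning a general continuous-time filter.

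### B. Scaling Laws

Let $2c$ bound the power of the sensor signal, so that $c$ is the capacity of the observation channel in nats per unit time. Let $\gamma$ be the mean-square forgetting rate of the optimal filter. Define

$$
\beta=\begin{cases}c/\gamma+2\sqrt{c/\gamma},&\gamma\le c\\ 1+2c/\gamma,&\gamma\ge c\end{cases}
\qquad\quad \kappa=\frac1{1+\beta}.\tag{1}
$$

Thus $\kappa=\gamma/(\sqrt c+\sqrt\gamma)^2$ for $\gamma\le c$, and $\kappa=\gamma/(2c+2\gamma)$ for $\gamma\ge c$.

The contributions are listed below. They hold for bounded targets under conditions (A1)–(A3) of Section II, and logarithmic factors are omitted here.

1) A sparse network with $\varepsilon^{-\beta}$ weights has excess error $O(\varepsilon)$. It can be assembled explicitly from $\varepsilon^{-\beta}$ simulated trajectories (Theorem 6).
2) The least squares deep filter, trained on $N$ observation–target pairs, has excess error $O(N^{-\kappa})$ (Theorem 7).
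3) Two coupled recursions, one for the weights of an infinite dictionary and one for the LR and the window, reach the same rate in one pass through the data. No Lyapunov condition on the loss is needed (Theorem 8).
4) No estimator has better exponents for all values of the constant $L$ in (A2), and no network of polylogarithmic depth has a better size exponent (Theorem 10).

The state dimension and the number of regimes enter only through the constants in (A1)–(A3). The same is true of the observation dimension, apart from a power of its logarithm.

Several ideas come from earlier work. Building a network by sampling is due to Maurey and Barron [3]. The role of the information density in sampling is known from channel resolvability [15] and importance sampling [10]; see also [13], [20] for Gaussian mixtures. We sparsify likelihoods with the Poisson estimator of [6], [11]. Our weight recursion is Newton's predictive recursion [21], studied as Soft-Bayes in [22]. The lower bound combines biorthogonal signaling [12] with Assouad's method [25]. Two facts make these tools give sharp exponents on path space. One is a moment bound with the optimal exponent (Lemma 3). The other is that the time regularity of a diffusion is just enough to replace the likelihood of a path by a product of polylogarithmically many affine factors, on average (Lemma 5).

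Section II formulates the problem, and Section III describes the algorithms. Upper bounds are proved in Section IV and lower bounds in Section V. Section VI contains further remarks. Routine estimates are collected in the Appendix.

## II. Filtering in White Noise

Let $\alpha(\cdot)$ be a finite-state Markov chain with generator $Q=(q_{ij})$. Let $W$ and $\widetilde W$ be standard Brownian motions. Consider

$$
\begin{cases}dX(t)=f(X(t),\alpha(t))dt+\sigma(X(t),\alpha(t))dW(t)\\ dY(t)=g(X(t),\alpha(t))dt+d\widetilde W(t),\qquad Y(t)\in\mathbb R^d\end{cases}\tag{2}
$$

where $\widetilde W$ is independent of $(X,\alpha)$. A known, constant, nonsingular noise matrix can be absorbed into $g$. The *sensor signal* is $h(t)=g(X(t),\alpha(t))$, and the *target* is $F(t)=\varphi(X(t),\alpha(t))$ with $|\varphi|\le1$.

The upper bounds do not use the Markov property. By a *model* we therefore mean any measurable pair $(h,F)$ that is independent of $\widetilde W$ and has $|F|\le1$.

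For $t,T>0$, let $I=[(t-T)^+,t]$, and let $\mathcal Y_I$ be the $\sigma$-algebra generated by the increments of $Y$ on $I$. The optimal filter is $m(t)=\mathbb E[F(t)\mid\mathcal Y_{[0,t]}]$. An estimate $\widehat m$ is a function of $Y|_{[0,t]}$ and of independent training data. Its *risk* is its excess mean-square error

$$
\mathcal R(\widehat m)=\mathbb E|\widehat m-F(t)|^2-\mathbb E|m(t)-F(t)|^2=\mathbb E|\widehat m-m(t)|^2 .
$$

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell^1$ norm. Fix $c,\gamma,K_0>0$ and $L\ge1$. The following conditions are imposed for all $t,t',T$.

(A1) $P\big(\int_I|h(r)|^2dr>2cT\big)\le K_0e^{-\gamma T}$.

(A2) $\mathbb E\|h(t)\|_1^2\le L$ and $\mathbb E\|h(t)-h(t')\|_1^2\le L|t-t'|$.

(A3) $\mathbb E\big|m(t)-\mathbb E[F(t)\mid\mathcal Y_I]\big|^2\le K_0e^{-\gamma T}$.

*Proposition 1:* In (2), suppose that $|g|^2\le2c$. Suppose also that, for some $C\ge1$, we have $\|g\|_1\le C$, $\|g(x,i)-g(x',i)\|_1\le C|x-x'|$, and $|q_{ii}|\le C$, and that $\mathbb E|f|^2$ and $\mathbb E\,\mathrm{tr}(\sigma\sigma')$ are at most $C^2$ along the solution. Then (A1) holds, and (A2) holds with $L=8C^4$.

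The proof is in the Appendix.

*Remark 2:* Condition (A1) allows unbounded sensors. If $\mathbb E\exp(\eta\int_I|h|^2)\le K_0e^{\eta'T}$, then it holds with $2c=(\eta'+\gamma)/\eta$. Condition (A3) is exponential filter stability in mean square: it compares the filter with one restarted at time $t-T$ from the unconditional law. Stability is studied in [2], [5], and we take it as an assumption. It is not needed on a bounded time interval; see Corollary 9.

Throughout Section IV, $K$ denotes a positive constant that depends only on $c,\gamma,K_0$ and may change from line to line. We put $s=\min\{1,\sqrt{\gamma/c}\}$. Then (1) reads

$$
\beta=\frac{(1+s)c}{\gamma}+\frac1s.\tag{3}
$$

## III. Networks and Training Algorithms

Fix $t$. The training set consists of $N\ge2$ independent copies $(Y^k,F^k)$ of $(Y|_{[0,t]},F(t))$. Put $\ell_N=1+\log(dN)$.

Given a window $I$ and an integer $J\ge1$, divide $I$ into $2^J$ equal cells. The network inputs are the values of $Y(\cdot)-Y((t-T)^+)$ at the grid points. Let $y\in\mathbb R^n$, with $n=d2^J$, collect the integrals against $dY$ of the first $2^J$ orthonormal Haar functions on $I$. Each coordinate of $y$ is a linear combination of at most three inputs.

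Let $\mathcal N(S,\Lambda)$ be the class of feedforward networks with rectified linear units, at most $S$ nonzero weights and biases, and at most $\Lambda$ layers. Connections may skip layers, and the output is clipped to $[-1,1]$. A *least squares deep filter with tolerance $\Delta$* is a member of this class whose empirical mean-square loss is within $\Delta$ of the infimum.

We next describe the recursive algorithm. Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$. Given an integer $b\ge2$, let $\bar y$ be $y$ with each coordinate clipped to $[-b,b]$. A *word* $v$ consists of a label $z_v=\pm1$, an integer $B\ge b^2$, and a finite list of letters $(j,\tau)\in\{1,\dots,n\}\times\{\pm1\}$. Its length $|v|$ is the number of letters. Define

$$
P_v(y)=\prod_{(j,\tau)\in v}\Big(1+\frac{\tau\bar y_j}{B}\Big),\qquad a_v(y,z)=1_{\{z=z_v\}}\frac{P_v(y)}{\int P_v\,d\mu}.\tag{4}
$$

Each $a_v$ is a probability density with respect to $\bar\mu$, the product of $\mu$ and counting measure on $\{\pm1\}$. For a nonnegative function $p(y,z)$, write

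$$
p(y)=p(y,1)+p(y,-1),\qquad m_p(y)=\frac{p(y,1)-p(y,-1)}{p(y)},
$$

with $0/0=0$.

Take $J=\lceil\log_2N\rceil$ and $b=\lceil\ell_N\rceil$. For each sample, draw $z^k=\pm1$ with conditional mean $F^k$. Start from the probability weights $\pi_0(v)=2^{-(B-b^2+3)}(4n)^{-|v|}$. For an LR $\rho$ and a window length $T$, set

$$
\pi_{k+1}(v)=\pi_k(v)+\rho\,\pi_k(v)\left[\frac{a_v(y^{k+1},z^{k+1})}{p_k(y^{k+1},z^{k+1})}-1\right],\qquad p_k=\sum_v\pi_k(v)a_v.\tag{5}
$$

The current filter is $m_k^{\rho,T}=m_{p_k}$.

We run (5) for every $\rho\in\{2^{-1},\dots,2^{-J}\}$ and $T\in\{1,\dots,\lceil\ell_N^2\rceil\}$. A second recursion adapts a probability distribution $w_k$ on these pairs. It starts from the uniform distribution and follows

$$
w_{k+1}(\rho,T)\ \propto\ w_k(\rho,T)\exp\Big(-\tfrac18\big|m_k^{\rho,T}(Y^{k+1})-F^{k+1}\big|^2\Big).\tag{6}
$$

The output is

$$
\widehat m=\frac1N\sum_{k=0}^{N-1}\sum_{\rho,T}w_k(\rho,T)\,m_k^{\rho,T}.\tag{7}
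$$

As in [23], one recursion updates the weights and another adapts the LR. Here both updates are multiplicative, and the dictionary is countably infinite.

## IV. Error Bounds for Deep Filters

### A. Preliminary Estimates

For $u\in\mathbb R^n$, let $e_u(y)=\exp(\langle u,y\rangle-|u|^2/2)$. This is the density of $N(u,\mathrm{Id})$ with respect to $\mu$.

*Lemma 3:* Let $\Pi$ be a nonzero measure of mass at most one on $\{|u|^2\le2a\}$, and let $Z=\int e_u\,d\Pi$. For every $s\in[0,1]$,

$$
\iint e_u^{1+s}Z^{-s}\,d\Pi\,d\mu\le e^{s(1+s)a}.\tag{8}
$$

*Proof:* Suppose first that $|u|^2=2a$ on the support of $\Pi$. Then $e_u^{1+s}=e^{s(1+s)a}e_{(1+s)u}$. Put $H=\int e_{(1+s)u}\,d\Pi$.

Let $U\psi(y)=\int\psi(ry+\sqrt{1-r^2}\,y')\mu(dy')$ with $r=(1+s)^{-1/2}$. This Ornstein–Uhlenbeck operator is Markov and symmetric with respect to $\mu$. It satisfies $Ue_u=e_{ru}$, so $Z=U(UH)$. Jensen's inequality gives $Z^{-s}\le U[(UH)^{-s}]$. By symmetry and concavity,

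$$
\int HZ^{-s}d\mu\le\int(UH)^{1-s}d\mu\le\Big(\int H\,d\mu\Big)^{1-s}\le1 .
$$

In general, append to $u$ the coordinate $(2a-|u|^2)^{1/2}$, and apply the case just proved in $\mathbb R^{n+1}$. The function $(x,x')\mapsto x^{1+s}(x')^{-s}$ is jointly convex. Integrating out the new coordinate of $y$ and using Jensen's inequality gives (8). ∎

For $s=1$, the usual convexity bound [13] has the squared diameter of the support in the exponent. This can be four times the exponent in (8), and that loss would change $\beta$.

From now on, $u\in\mathbb R^n$ is the random vector of Haar coefficients of $h$ on $I$. Given $(h,F)$, the vector $y$ has law $N(u,\mathrm{Id})$.

*Lemma 4:* Under (A2) and (A3), for $T\ge1$,

$$
\mathbb E\|u\|_1^2\le4L(JT)^2,\qquad \mathbb E\big|m(t)-\mathbb E[F(t)\mid y]\big|^2\le K_0e^{-\gamma T}+LT^22^{-J}.\tag{9}
$$

The proof is in the Appendix.

Let $0<\varepsilon\le\varepsilon_0:=1/(2K_0+2)$. We work with integers $T$, $J$, and $b\ge2$ such that

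$$
T=\Big\lceil\frac{\log(1/\varepsilon)}\gamma\Big\rceil,\qquad LT^22^{-J}\le\varepsilon,\qquad b\ge\sqrt{2cT}+\sqrt{2\log(2n/\varepsilon)}.\tag{10}
$$

By (3),

$$
\varepsilon^{s\beta}e^{s(1+s)cT}\le K\varepsilon.\tag{11}
$$

Let $\xi=\pm1$ be a random label with conditional mean $F(t)$, drawn independently of the observation noise. Put $G=\{|u|^2\le2cT\}$ and $\mathbb B=[-b,b]^n$. Define

$$
p(y,z)=\mathbb E[1_{\{\xi=z\}}e_u(y)],\qquad q(y,z)=1_{\mathbb B}(y)\,\mathbb E[1_G1_{\{\xi=z\}}e_u(y)],
$$

where the expectations are over $(u,\xi)$. Then $p$ is the density of $(y,\xi)$, and $m_p=\mathbb E[F(t)\mid y]$. On $G$, the Gaussian tail bound gives $P(y\notin\mathbb B\mid u)\le\varepsilon$. Together with (A1) and (9), this yields

$$
q\le p,\qquad\int(p-q)\,d\bar\mu\le(K_0+1)\varepsilon,\qquad\mathbb E|m(t)-m_p(y)|^2\le(K_0+1)\varepsilon.\tag{12}
$$

We also use the following inequality, valid for any nonnegative $p'$:

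$$
\int|m_p-m_{p'}|^2p(y)\,d\mu\le4\int(\sqrt p-\sqrt{p'})^2d\bar\mu.\tag{13}
$$

To see it, write $(\sqrt{p(y,1)},\sqrt{p(y,-1)})=\sqrt{p(y)}(\cos\phi,\sin\phi)$, and likewise for $p'$. Then $|m_p-m_{p'}|=|\cos2\phi-\cos2\phi'|\le2|\sin(\phi-\phi')|$. The distance between the two vectors is at least $\sqrt{p(y)}\,|\sin(\phi-\phi')|$, and (13) follows.

We now attach a random word $V$ to $(u,\xi)$. Its label is $\xi$, and $B=b^2\lceil1+\|u\|_1\rceil$. For $j=1,\dots,n$ in turn, it contains $\nu_j$ copies of the letter $(j,\operatorname{sgn}u_j)$. Given $(u,\xi)$, the $\nu_j$ are independent Poisson variables with means $B|u_j|$. Put $\Gamma(y)=P_V(y)e^{-\langle u,\bar y\rangle}$.

*Lemma 5:* For every $y$ and every real $r$ with $|r|\le4$,

$$
\mathbb E[\Gamma(y)\mid u,\xi]=1,\qquad\mathbb E[\Gamma(y)^r\mid u,\xi]\le K.\tag{14}
$$

Moreover,

$$
\mathbb E[B]+\mathbb E|V|=\mathbb E[B(1+\|u\|_1)]\le KL(bJT)^2.\tag{15}
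$$

*Proof:* Let $x_j=\operatorname{sgn}(u_j)\bar y_j/B$, so that $|x_j|\le b/B\le1/2$. The Poisson generating function gives

$$
\mathbb E[\Gamma^r\mid u,\xi]=\exp\Big(\sum_jB|u_j|\big[(1+x_j)^r-1-rx_j\big]\Big).
$$

The bracket vanishes for $r=1$ and is at most $Kx_j^2$ for $|r|\le4$. Also, $\sum_jB|u_j|x_j^2\le\|u\|_1b^2/B\le1$. This proves (14), and (15) follows from (9). ∎

### B. Size of the Network

*Theorem 6:* Assume (A1)–(A3). Let $t>0$, $0<\varepsilon<1$, and $\ell=1+\log(dL/\varepsilon)$. There are $T,J\le K\ell$ and a network in $\mathcal N(S,\Lambda)$, with

$$
S=KL\ell^8\varepsilon^{-\beta},\qquad\Lambda=K\ell^2,
$$

whose risk is at most $K\varepsilon$. A random network assembled from $\lceil\varepsilon^{-\beta}\rceil$ independent copies of $(h|_I,F(t))$ meets these bounds in expectation.

*Proof:* For $\varepsilon>\varepsilon_0$, the zero network suffices. Otherwise, take the least $J$ and $b$ allowed by (10). Then $T,J,b\le K\ell$.

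*Step 1: Sampling.* Let $M=\lceil\varepsilon^{-\beta}\rceil$, and let $(u^i,\xi^i,V^i)$, $i\le M$, be independent copies of $(u,\xi,V)$. Let $G^i$ be the corresponding copies of $G$. Set

$$
A_i(y)=1_{G^i}e^{-|u^i|^2/2}P_{V^i}(y),\qquad\widetilde m(y)=\frac{\sum_i\xi^iA_i(y)}{\sum_iA_i(y)}.\tag{16}
$$

Fix $y\in\mathbb B$ and put $w_i=A_i(y)/q(y)$. By (14), $\mathbb Ew_i=1$ and $\mathbb E[w_i\xi^i]=m_q(y)$. Let

$$
\bar w=\frac1M\sum_iw_i,\qquad\bar\zeta=\frac1M\sum_iw_i(\xi^i-m_q).
$$

Since $(\widetilde m-m_q)\bar w=\bar\zeta$ and $|\widetilde m-m_q|\le2$, we have $|\widetilde m-m_q|\le|\bar\zeta|+2|\bar w-1|$.

The von Bahr–Esseen inequality [26] states that $\mathbb E|\sum\zeta_i|^{1+s}\le2\sum\mathbb E|\zeta_i|^{1+s}$ for independent centered variables and $0\le s\le1$. With (14), it gives

$$
\mathbb E|\widetilde m-m_q|^2\le2\,\mathbb E|\widetilde m-m_q|^{1+s}\le KM^{-s}\,\mathbb Ew_1^{1+s}\le KM^{-s}\,\frac{\mathbb E[1_Ge_u(y)^{1+s}]}{q(y)^{1+s}}.
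$$

Integrate against $q(y)\,d\mu$, and apply Lemma 3 with $a=cT$ and $\Pi=P(G\cap\{u\in\cdot\})$. By (11),

$$
\int\mathbb E|\widetilde m-m_q|^2q(y)\,d\mu\le KM^{-s}e^{s(1+s)cT}\le K\varepsilon.
$$

Replacing the weight $q$ by $p$ adds at most $4\int(p-q)\,d\bar\mu$. Applying (13) with $p'=q$, and then (12), we obtain $\mathcal R(\widetilde m)\le K\varepsilon$.

*Step 2: Realization by a network.* Let $\nu=M+\sum_i|V^i|$. By (15), $\mathbb E\nu\le\bar\nu:=KML\ell^6$. On the event $\{\nu>\bar\nu/\varepsilon\}$, which has probability at most $\varepsilon$, use the zero network.

Off this event, the Appendix gives a network that is uniformly within $\varepsilon$ of (16) and has at most $K\nu\ell^2$ parameters and $K\ell^2$ layers. The expected size is therefore at most $KL\ell^8\varepsilon^{-\beta}$, and the expected risk is at most $K\varepsilon$. By Markov's inequality, some realization meets both bounds up to a factor of three. ∎

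### C. Least Squares Training

The Appendix derives a standard oracle inequality. For a least squares deep filter $\widehat m$ with $n'$ inputs and tolerance $\Delta$,

$$
\mathcal R(\widehat m)\le2\inf_{\psi\in\mathcal N(S,\Lambda)}\mathcal R(\psi)+2\Delta+\frac{KS\Lambda\log^2(Sn'N)}N,\tag{17}
$$

where $K$ is absolute.

*Theorem 7:* Assume (A1)–(A3). Let $\varepsilon=(L\ell_N^{12}/N)^\kappa<1$, and choose $T,J,S,\Lambda$ as in Theorem 6. For every $t>0$, every least squares deep filter with tolerance $\Delta$ satisfies

$$
\mathcal R(\widehat m)\le K\big(L\ell_N^{12}/N\big)^{\kappa}+2\Delta .
$$

*Proof:* Here $L\le N$ and $1/\varepsilon\le N$. Hence $\ell\le2\ell_N$ and $\log(Sn'N)\le K\ell_N$. The last term of (17) is at most $KL\ell_N^{12}\varepsilon^{-\beta}/N=K\varepsilon$. Theorem 6 bounds the first term. ∎

### D. Recursive Training With Adaptive LRs

*Theorem 8:* Assume (A1)–(A3). For every $t>0$, the output (7) satisfies

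$$
\mathcal R(\widehat m)\le K\big(L\ell_N^{7}/N\big)^{\kappa}.
$$

The algorithm uses none of $c,\gamma,K_0,L$.

*Proof:* Put $\varepsilon=(L\ell_N^7/N)^\kappa$. The risk is at most $4$, so we may assume that $\varepsilon\le\varepsilon_0$ and that $N$ exceeds a constant depending on $c,\gamma$. Take $T$ from (10). Then $T\le K\ell_N$, this $T$ belongs to the grid, and the values of $J$ and $b$ in Section III satisfy (10). Let $\rho$ be the largest power of $1/2$ not exceeding $\varepsilon^\beta$. It also belongs to the grid. We first analyze (5) for this pair $(\rho,T)$.

*Step 1: Comparison weights.* Define

$$
C=e^{-|u|^2/2}\int P_V\,d\mu,\qquad\pi^*(v)=\mathbb E[1_G\,C\,1_{\{V=v\}}].
$$

By (14), $\sum_v\pi^*(v)a_v(y,z)=q(y,z)$ for $y\in\mathbb B$. By (14) and the symmetry of $\mu$,

$$
\mathbb E[C\mid u,\xi]=\prod_je^{-u_j^2/2}\int\cosh(u_j\bar y_j)\,d\mu\le1.
$$

Hence $\sum_v\pi^*(v)\le1$.

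For a Poisson variable, $\mathbb E[\nu_j(1+x)^{\nu_j}]=(1+x)\,\mathbb E\nu_j\,\mathbb E(1+x)^{\nu_j}$. It follows that $\mathbb E[C|V|\mid u,\xi]\le\frac32B\|u\|_1$. Since $\log(1/\pi_0(v))\le B+|v|\log(4n)$, (15) gives

$$
\mathcal C:=\sum_v\pi^*(v)\log\frac1{\pi_0(v)}\le KL\ell_N^7.\tag{18}
$$

On $G$, we have $C\ge\int_{\mathbb B}\Gamma e_u\,d\mu$ and $\int_{\mathbb B}e_u\,d\mu\ge1/2$. Jensen's inequality and (14) give $\mathbb E[C^{-2}\mid u,\xi]\le K$ on $G$. By the Cauchy–Schwarz inequality, $\mathbb E[\Gamma(y)^{1+s}C^{-s}\mid u,\xi]\le K$ on $G$. Therefore, for $y\in\mathbb B$,

$$
\sum_v\pi^*(v)a_v(y,z)^{1+s}=\mathbb E\big[1_G1_{\{\xi=z\}}e_u^{1+s}\Gamma^{1+s}C^{-s}\big]\le K\,\mathbb E\big[1_G1_{\{\xi=z\}}e_u^{1+s}\big].
$$

Applying Lemma 3 to each label separately, we obtain

$$
\int_{\{q>0\}}\sum_v\pi^*(v)a_v^{1+s}q^{-s}\,d\bar\mu\le Ke^{s(1+s)cT}.\tag{19}
$$

*Step 2: Progress in one iteration.* Let

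$$
D_k(y,z)=\sum_v\pi^*(v)\log\Big(1-\rho+\rho\frac{a_v(y,z)}{p_k(y,z)}\Big).
$$

Then $D_k\ge-2\rho$. By (5) and $\pi_N\le1$,

$$
\sum_{k=0}^{N-1}D_k(y^{k+1},z^{k+1})=\sum_v\pi^*(v)\log\frac{\pi_N(v)}{\pi_0(v)}\le\mathcal C.\tag{20}
$$

At a point where $q>0$, put $r=\min\{3,q/p_k\}$. Then $a_v/p_k\ge ra_v/q$. For $x\ge-1/2$, we have $\log(1+x)\ge x-|x|^{1+s}$. Taking $x=\rho(ra_v/q-1)$ gives

$$
D_k\ge\rho(r-1)-\rho^{1+s}\Big(1+9\sum_v\pi^*(v)(a_v/q)^{1+s}\Big).
$$

Moreover, $r-1\ge2(1-\sqrt{p_k/q})$, so

$$
\int q(r-1)\,d\bar\mu\ge\int(\sqrt q-\sqrt{p_k})^2d\bar\mu-\Big(1-\int q\,d\bar\mu\Big).
$$

Write $p=q+(p-q)$, and use $D_k\ge-2\rho$ on the second part. By (12), (19), and (11),

$$
\int D_k\,p\,d\bar\mu\ge\rho\int(\sqrt q-\sqrt{p_k})^2d\bar\mu-K\rho\varepsilon.
$$

The left side is the conditional mean of the $k$th term in (20). Taking expectations and summing,

$$
\frac1N\sum_{k=0}^{N-1}\mathbb E\int(\sqrt q-\sqrt{p_k})^2d\bar\mu\le\frac{\mathcal C}{\rho N}+K\varepsilon\le K\varepsilon,
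$$

where we used (18) and $\rho\ge\varepsilon^\beta/2$. By (12) and (13), $N^{-1}\sum_k\mathcal R(m_k^{\rho,T})\le K\varepsilon$.

*Step 3: Adaptation.* For $|F|\le1$, the function $x\mapsto e^{-(x-F)^2/8}$ is concave on $[-1,1]$. Hence the cumulative squared loss of the forecasts weighted by (6) exceeds that of any fixed pair $(\rho,T)$ by at most $8\log(J\lceil\ell_N^2\rceil)$; see [9, Sec. 3.3].

Each forecast function is independent of the sample on which it is scored. Take expectations, subtract the loss of $m(t)$, and use the convexity of the risk. This gives $\mathcal R(\widehat m)\le K\varepsilon+K\ell_N/N\le K\varepsilon$. ∎

The proof uses $\rho\approx\varepsilon^\beta$. Thus the LR is of the order of the reciprocal of the number of trajectories sampled in Theorem 6.

*Corollary 9:* Assume only (A2) and $|h|^2\le2c$. For $t\le t_1$ and $0<\delta<1/2$, the output (7) has risk at most $K(L\ell_N^7/N)^{1/2-\delta}$, where $K$ depends only on $c,t_1,\delta$.

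*Proof:* The preceding proofs use (A3) only at the given time $t$. For $t\le t_1$, it holds for every $\gamma$ with $K_0=e^{\gamma t_1}$. Finally, $\kappa\to1/2$ as $\gamma\to\infty$. ∎

## V. Lower Bounds

*Theorem 10:* Fix $c,\gamma,K_0>0$ and $0<\beta'<\beta$. There is an $L$ for which the following statements hold. In each of them, the models range over systems (2) that have a scalar state, $d=1$, and $|g|^2\le2c$, and that satisfy (A1)–(A3).

a) For every large $N$, there is a time $t$ at which every estimator based on $N$ observation–target pairs has risk at least $N^{-1/(1+\beta')}$ for some model.

b) If each sample also reveals the path of $h$, the same statement holds with $N^{-1/\beta'}$.

c) For every small $\varepsilon$, there is a time $t$ with the following property. Fix $n'$ sampling times. If, for every model, $\mathcal N(S,\Lambda)$ contains a network on these inputs with risk at most $\varepsilon$, then $S\Lambda\log^2(Sn'/\varepsilon)\ge\varepsilon^{-\beta'}$.

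*Proof:* For $0<c'<c$, put

$$
s'=\min\{1,\sqrt{\gamma/c'}\},\qquad R=(1+s')c'+\gamma/s'.
$$

By (3), $R/\gamma\to\beta$ as $c'\to c$. Fix $c'<c$ and $\gamma'>\gamma$ with $R/\gamma'>\beta'$. In this proof, $K$ may also depend on these choices and, after Step 1, on $t_0$.

*Step 1: One block.* Let $t_0$ be large and $a=c't_0$. Let $D$ be a power of two with $e^{Rt_0}\le D<2e^{Rt_0}$. Divide $[0,t_0]$ into $D$ equal cells. Place the same trapezoidal pulse on each cell, and multiply the pulses by the signs in a row of a Hadamard matrix of order $D$. Since $c'<c$, the pulse can be chosen so that the resulting orthogonal Lipschitz functions $\psi_1,\dots,\psi_D$ vanish at $0$ and $t_0$ and satisfy

$$
\psi_i^2\le2c,\qquad\int_0^{t_0}\psi_i^2=2a.
$$

Suppose that $\tau\psi_\iota$ is observed in white noise, with $(\iota,\tau)$ uniform on $\{1,\dots,D\}\times\{\pm1\}$. Put $x_i=\int\psi_i\,dY$. Under Wiener measure, with expectation $\mathbb E_0$, the $x_i$ are independent $N(0,2a)$ variables. The law of $Y$ has density $e^{-a}D^{-1}\sum_j\cosh x_j$, and

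$$
\chi_i:=\mathbb E[\tau1_{\{\iota=i\}}\mid Y]=\frac{\sinh x_i}{\sum_j\cosh x_j}.
$$

The symmetries $x_i\mapsto-x_i$ show that the $\chi_i$ are orthogonal. Also, $\mathbb E\chi_i^2=\lambda/D$, where

$$
\lambda=e^{-a}\,\mathbb E_0\frac{\sinh^2x_1}{\sum_j\cosh x_j}\ge e^{-a}\,\mathbb E_0\frac{\sinh^2x_1}{\cosh x_1+De^a}.
$$

The inequality is Jensen's, applied to $x_2,\dots,x_D$.

Restrict $x_1$ to $[x_*,x_*+1]$ with $x_*=2(1+s')a$. Since $R\ge(1+2s')c'$, we have $\cosh x_1\le3De^a$ on this interval. Its probability is at least $K^{-1}a^{-1/2}e^{-(1+s')^2a}$. Thus

$$
\lambda\ge\frac{e^{(1+2s'-s'^2)a}}{K\sqrt a\,D}\ge\frac{e^{-\gamma t_0}}{K\sqrt a}.
$$

Here we used $R-(1+2s'-s'^2)c'=\gamma$, which holds both when $s'=1$ and when $\gamma=c's'^2$. Fix $t_0$ so large that $\lambda\ge e^{-\gamma't_0}$.

*Step 2: The models.* For an integer $k$, set

$$
t=kt_0,\qquad M=D^k,\qquad\varepsilon_k=\tfrac14e^{-\gamma'kt_0}.
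$$

Choose $A\in(0,1/2]$ with $A^2\lambda^k=\varepsilon_k$.

Let $X(r)=r$ and $Q=0$. The regime $\alpha$ consists of $k$ independent uniform pairs $(\iota_j,\tau_j)$ and an independent sign $\vartheta$ with mean $A$. On the $j$th block of length $t_0$, the sensor signal is the translate of $\tau_j\psi_{\iota_j}$. It vanishes after time $t$. For an array of signs $\omega=(\omega_{\mathbf i})$ indexed by $\{1,\dots,D\}^k$, define

$$
F(r)=\eta(r)\,\vartheta\,\tau_1\cdots\tau_k\,\omega_{(\iota_1,\dots,\iota_k)}.
$$

Here $\eta=1$ on $[0,t]$, $\eta=0$ after $t+1$, and $\eta$ is linear in between.

The law of $Y$ does not depend on $\omega$. Let $\chi_{\mathbf i}$ be the product over the blocks $j$ of the functions $\chi_{i_j}$. The optimal filter at time $t$ is

$$
m_\omega=\sum_{\mathbf i}\omega_{\mathbf i}A\chi_{\mathbf i}.\tag{21}
$$

The $M$ terms in (21) are orthogonal, and each has squared norm $\varepsilon_k/M$. Also, $|m_\omega|\le1/2$.

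Condition (A1) is immediate. Condition (A2) holds with an $L$ independent of $k$, because $h$ is bounded and uniformly Lipschitz. For (A3), note that $\mathbb E\,m(r)^2\le\mathbb E\,m_\omega^2=\varepsilon_k$ for all $r$. If $T\le t+1$, the left side of (A3) is thus at most $\varepsilon_k$, which is below $K_0e^{-\gamma T}$ once $k$ is large. If $T>t+1$, the left side is zero, because either the window covers the whole past or the target vanishes.

*Step 3: Testing the signs.* Project an estimator onto the span of the $A\chi_{\mathbf i}$, and call its coefficients $\widehat\omega_{\mathbf i}$. Then

$$
\mathcal R(\widehat m)\ge\frac{\varepsilon_k}M\sum_{\mathbf i}\mathbb E(\widehat\omega_{\mathbf i}-\omega_{\mathbf i})^2.\tag{22}
$$

Let $\omega$ and $\omega'$ differ in one entry. Since $F(t)=\pm1$, the relative entropy between the two laws of one sample is at most

$$
\mathbb E\frac{(m_\omega-m_{\omega'})^2}{1-m_{\omega'}^2}\le\frac{16\varepsilon_k}{3M}.
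$$

If $N\le M/(16\varepsilon_k)$, Pinsker's inequality bounds the total variation distance between the two training sets by $1/2$. For uniformly random $\omega$, each sign is then misjudged with probability at least $1/4$. By (22),

$$
\max_\omega\mathcal R(\widehat m)\ge\varepsilon_k/4.\tag{23}
$$

The choice $k=\lceil\log(4N)/((R+\gamma')t_0)\rceil$ meets the condition on $N$ and gives $\varepsilon_k\ge K^{-1}N^{-\gamma'/(R+\gamma')}$. This proves a).

For b), let $N\le M/2$. A given $\mathbf i$ is absent from the sample with probability at least $1/2$. In that case, the data carry no information on $\omega_{\mathbf i}$. By (22), the average risk is at least $\varepsilon_k/2$. Take $k=\lceil\log(2N)/(Rt_0)\rceil$.

For c), take the largest $k$ with $\varepsilon_k\ge16\varepsilon$, and let $N=\lfloor M/(16\varepsilon_k)\rfloor$. Apply (17) with $\Delta=\varepsilon_k/32$, and compare the result with (23). This gives

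$$
S\Lambda\log^2(Sn'N)\ge K^{-1}M\ge K^{-1}\varepsilon^{-R/\gamma'}.
$$

Since $\log N\le K\log(1/\varepsilon)$ and $R/\gamma'>\beta'$, c) follows. ∎

Let $\mathcal R_N(L)$ be the supremum over $t$ of the minimax risk over all models satisfying (A1)–(A3), with $c,\gamma,K_0,d$ fixed. Adding pure-noise coordinates extends Theorem 10 to any $d$. Combining it with Theorem 8 gives the exact exponent.

*Corollary 11:* We have

$$
\lim_{L\to\infty}\liminf_{N\to\infty}\frac{\log(1/\mathcal R_N(L))}{\log N}=\lim_{L\to\infty}\limsup_{N\to\infty}\frac{\log(1/\mathcal R_N(L))}{\log N}=\kappa .
$$

## VI. Further Remarks

1) The bounds do not depend on $t$, but the fitted network may. If $(h,F)$ is stationary, one network serves for all times beyond its window length.

2) To reach risk $\varepsilon$, about $\varepsilon^{-\beta}$ trajectories of $(h,F)$ are necessary and sufficient, in the sense of Theorems 6 and 10. The corresponding number of observation–target pairs is $\varepsilon^{-\beta-1}$. In the worst case, the price of never seeing the noise-free sensor signal is therefore a factor $1/\varepsilon$.

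3) The model in [23] allows the observation noise coefficient to depend on the regime. No analogue of our bounds holds in that generality. Take $g=0$, and let a constant regime, uniform on $M$ values, select one of $M$ distinct noise levels in $[1,2]$. Let the target be an arbitrary sign attached to the regime. The quadratic variation reveals the regime at once, so (A1)–(A3) hold. Yet with $N\le M/2$ samples, the minimax risk is at least $1/2$.

4) The hard models in Theorem 10 depend on $N$, and their regime is constant in time. A particular model, or a narrower class such as uniformly mixing signals, may be learned faster. We have not determined the exact exponent for a fixed pair $(L,d)$.

5) When the model can be simulated, (16) is an explicit construction and needs no optimization. When only observation–target pairs are available, our results are statistical. Theorem 7 accepts any optimizer through the tolerance $\Delta$, but we do not prove that the gradient scheme of [23] makes $\Delta$ small. Theorem 8 has no optimization assumption, but its dictionary is infinite. Whether the exponent $\kappa$ can be reached in polynomial time from such data remains open.

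## Appendix

*Proof of Proposition 1:* Condition (A1) and the first bound in (A2) are immediate. For $|t-t'|\le1$, the Itô isometry gives $\mathbb E|X(t)-X(t')|^2\le4C^2|t-t'|$. Also, $P(\alpha(t)\ne\alpha(t'))\le C|t-t'|$. Hence

$$
\mathbb E\|h(t)-h(t')\|_1^2\le(4C^4+4C^3)|t-t'|.
$$

For $|t-t'|>1$, use $\|g\|_1\le C$. ∎

*Proof of Lemma 4:* Consider a Haar function supported on an interval of length $\delta$. Its coefficient vector is $\delta^{-1/2}\int(h(r)-h(r+\delta/2))\,dr$, where the integral is over the left half of the interval. By (A2) and Minkowski's inequality, the $\ell^1$ norm of this vector has root mean square at most $\delta\sqrt{L/8}$.

Each of the $J$ levels therefore contributes at most $T\sqrt{L/8}$ to $(\mathbb E\|u\|_1^2)^{1/2}$. The constant function contributes at most $\sqrt{LT}$. This proves the first bound.

Let $u^\perp$ and $y^\perp$ be the remaining Haar coefficients of $h$ and $dY$. The same estimate gives $\mathbb E|u^\perp|^2\le LT^22^{-J}$. The pair $(y,y^\perp)$ generates $\mathcal Y_I$. Write $\mathsf I$ for mutual information. By Pinsker's inequality and the chain rule,

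$$
\mathbb E\big|\mathbb E[F(t)\mid\mathcal Y_I]-\mathbb E[F(t)\mid y]\big|^2\le2\,\mathsf I(F(t);y^\perp\mid y)\le2\,\mathsf I\big((h,F,y);y^\perp\big)\le\mathbb E|u^\perp|^2.
$$

The last step holds because, given $(h,F,y)$, the law of $y^\perp$ has relative entropy $|u^\perp|^2/2$ with respect to standard Gaussian noise. Adding (A3) and using the orthogonality of martingale increments proves the second bound. ∎

*Realization of (16):* By [28, Prop. 3] and rescaling, the product of two numbers in $[-H,H]$, $H\ge1$, can be computed within $\delta$ using $O(\log(H/\delta))$ parameters and layers.

Let $\delta\le1/(4M)$. Each of the following functions can be evaluated within $\delta$ by $O(\log(1/\delta))$ multiplications, each of accuracy $\delta^{O(1)}$.

1) For $\log(1+x)$ on $[-1/2,1/2]$, use the Taylor polynomial.
2) For $e^x$ on $[\log\delta,0]$, use the Taylor polynomial in the variable $x/\log(1/\delta)$.
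3) For $1/x$ on $[1/2,2M]$, truncate the product $(2M)^{-1}\prod_{j\ge0}(1+r^{2^j})$, where $r=1-x/(2M)$.

Each function thus costs $O(\log^2(1/\delta))$ parameters and layers.

Discard the indices with $A_i\equiv0$; if none remains, output zero. Each $\bar y_j$ that occurs in a word is computed exactly from the inputs with $O(1)$ parameters. Compute $\log A_i$ as a constant plus a sum of terms $\log(1\pm\bar y_j/B)$. The error is at most $\nu\delta$, and (16) is $2$-Lipschitz in the maximum norm of $(\log A_i)$.

Subtract the largest of the computed values, which is found exactly with $O(M)$ parameters and $O(1+\log M)$ layers. Truncate the differences below at $\log\delta$ and exponentiate. The numerator and the denominator then have errors at most $2M\delta$, and the computed denominator lies in $[1/2,2M]$. One reciprocal and one product finish the computation.

The total error is $O(\nu\delta)$. For $\nu\le\bar\nu/\varepsilon$, take $\delta=\varepsilon^2/(K\bar\nu)$. Then $\log(1/\delta)\le K\ell$, which gives the bounds used in Theorem 6. ∎

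*Proof of (17):* We use the following consequence of [14, Th. 11.4]. Suppose that the targets and the functions in a class are bounded by one. Suppose also that every empirical $L^1$ covering number of the class, at radius $1/(80N)$, is at most $e^{\mathcal H}$. Then an empirical minimizer with tolerance $\Delta$ has expected excess loss at most twice the best excess loss in the class, plus $2\Delta+K(1+\mathcal H)/N$.

A network in $\mathcal N(S,\Lambda)$ has one of at most $(K(S+n'))^{KS}$ connection patterns. For each pattern, the pseudodimension is $O(S\Lambda\log S)$ by [4]. By [14, Th. 9.4], we may take $\mathcal H=KS\Lambda\log^2(Sn'N)$.

This proves (17) with $m(t)$ replaced by the conditional mean of $F(t)$ given the inputs. The squared distance between these two conditional means adds to the risk of every network, so (17) follows. ∎

## References

[1] K. Akman, J. Feldman Starosta, N. Saldi, and S. Yüksel, "When can optimally trained transformers achieve near-lossless token prediction for non-Markovian data?," 2026, *arXiv:2610.41038*.

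[2] R. Atar and O. Zeitouni, "Exponential stability for nonlinear filtering," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 33, pp. 697–725, 1997.

[3] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, pp. 930–945, 1993.

[4] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *J. Mach. Learn. Res.*, vol. 20, no. 63, pp. 1–17, 2019.

[5] P. Baxendale, P. Chigansky, and R. Liptser, "Asymptotic stability of the Wonham filter: Ergodic and nonergodic signals," *SIAM J. Control Optim.*, vol. 43, pp. 643–669, 2004.

[6] A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead, "Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes," *J. Roy. Statist. Soc. B*, vol. 68, pp. 333–382, 2006.

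[7] A. N. Bishop and E. V. Bonilla, "Recurrent neural networks and universal approximation of Bayesian filters," in *Proc. AISTATS*, 2023.

[8] S. Brugiapaglia, N. R. Franco, and N. H. Nelsen, "A short tour of operator learning theory: Convergence rates, statistical limits, and open questions," 2026, *arXiv:2603.00819*.

[9] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge, U.K.: Cambridge Univ. Press, 2006.

[10] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, pp. 1099–1135, 2018.

[11] P. Fearnhead, O. Papaspiliopoulos, and G. O. Roberts, "Particle filters for partially observed diffusions," *J. Roy. Statist. Soc. B*, vol. 70, pp. 755–777, 2008.

[12] R. G. Gallager, *Information Theory and Reliable Communication*. New York, NY, USA: Wiley, 1968.

[13] Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy, "Convergence of smoothed empirical measures with applications to entropy estimation," *IEEE Trans. Inf. Theory*, vol. 66, pp. 4368–4391, 2020.

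[14] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. New York, NY, USA: Springer, 2002.

[15] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, pp. 1562–1575, 2006.

[16] B. Horvath, A. Kratsios, Y. Limmer, and X. Yang, "Transformers can solve non-linear and non-Markovian filtering problems in continuous time for conditionally Gaussian signals," 2023, *arXiv:2310.19603*.

[17] Z. Liu, H. Walker, and R. Jain, "Model-free neural filtering: A comparison with classical filters in nonlinear systems," 2026, *arXiv:2601.21266*.

[18] J. T.-H. Lo, "Synthetic approach to optimal filtering," *IEEE Trans. Neural Netw.*, vol. 5, pp. 803–811, 1994.

[19] S. Lototsky, R. Mikulevicius, and B. L. Rozovskii, "Nonlinear filtering revisited: A spectral approach," *SIAM J. Control Optim.*, vol. 35, pp. 435–461, 1997.

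[20] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures," 2024, *arXiv:2404.08913*.

[21] M. A. Newton, "On a nonparametric recursive estimator of the mixing distribution," *Sankhyā A*, vol. 64, pp. 306–322, 2002.

[22] L. Orseau, T. Lattimore, and S. Legg, "Soft-Bayes: Prod for mixtures of experts with log-loss," in *Proc. Algorithmic Learn. Theory*, 2017.

[23] H. Qian, G. Yin, and Q. Zhang, "Deep filtering with adaptive learning rates," *IEEE Trans. Autom. Control*, vol. 68, 2023, doi: 10.1109/TAC.2022.3183147.

[24] P. Rebeschini and R. van Handel, "Can local particle filters beat the curse of dimensionality?," *Ann. Appl. Probab.*, vol. 25, pp. 2809–2866, 2015.

[25] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York, NY, USA: Springer, 2009.

[26] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, pp. 299–303, 1965.

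[27] L. Y. Wang, G. Yin, and Q. Zhang, "Deep filtering," *Commun. Inf. Syst.*, vol. 21, pp. 651–667, 2021.

[28] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Netw.*, vol. 94, pp. 103–114, 2017.

[29] G. Yin and C. Zhu, *Hybrid Switching Diffusions: Properties and Applications*. New York, NY, USA: Springer, 2010.
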